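\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\orc}{\ensuremath{\mathsf{ORC}}}
\newcommand{\orb}{\ensuremath{\mathsf{ORB}}}

\title{Nearly Tight Approximation Ratios\\ for Stochastic Cover with Shared Hidden Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of finding $Q$ positive items with few selections, when each item is the OR of at most $\rho$ independent hidden bits. For $Q=1$, these are the instances that Harris and Nagarajan used to refute a guarantee claimed for the greedy policy. For $Q\ge 2$, adaptive submodularity fails. We give a $3\rho$-approximation for every $Q$, improving the bound $O(\rho^2\log Q)$ of Ghuge, Moondra and Singh. Assuming that learning parity with noise is hard, no polynomial-time policy has ratio $\rho^{1-\epsilon}$. For the budgeted version, we show that the optimal exponent is $1/2$. Both lower bounds come from a simulation of parities by ORs, which also shows that posterior sampling in this model is hard on typical observations.
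\end{abstract}

\section{Introduction}
Harris and Nagarajan~\cite{HN24} showed that correlation has a real price in stochastic covering: the $(1+\ln Q)$ guarantee of the greedy policy does not carry over from independent items to adaptive-submodular ones. Their instances have a simple source of correlation. There are independent hidden causes, and an item is positive when at least one of its causes is active. This is also the model of pooled tests and of symptoms with shared causes. The instances are adaptive submodular because the search ends at the first positive item. When a second positive item is required, that theory no longer applies. We ask how well the problem can be approximated for general $Q$. The answer depends on the number $\rho$ of causes per item and not on $Q$, and we determine it up to a factor $\rho^\epsilon$.

\subsection{Problem Definition}

\paragraph{Random items.} There are finitely many independent Bernoulli \emph{variables} $X_j$, with $\Pr[X_j=1]=p_j>0$. Variable $j$ is \emph{active} if $X_j=1$. There is a set $E$ of $n$ \emph{items}. Item $e$ contains a nonempty set $I_e$ of variables, and its outcome is
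\[
\Phi_e=\bigvee_{j\in I_e}X_j .
\]
We call $e$ \emph{positive} if $\Phi_e=1$ and \emph{negative} otherwise. Different items may have the same set. The \emph{rank} is $\rho=\max_e|I_e|$, and $d_j\ge1$ is the number of items containing $j$. The sets $I_e$ and probabilities $p_j$ are given as input. A policy selects items one at a time and observes their outcomes; it never observes the variables directly.

\begin{defn}[OR cover, \orc]
Given an integer $Q\ge1$, a policy must select $Q$ positive items, or all positive items if there are fewer than $Q$. Each selection has unit cost, and the objective is to minimize the expected total cost.\footnote{One may instead require that every item be selected when fewer than $Q$ are positive. This adds at most $1$ to the ratio in Theorem~\ref{thm:cover} and does not affect the proof of Theorem~\ref{thm:hard}.}
\end{defn}

As in~\cite{HN24}, our algorithm for \orc{} also allows \emph{dummy} items. Such an item has a single variable, which is always active and lies in no other item, and it may have any cost of at least $1$. Let $c_j$ be the cost of an item containing $j$; so $c_j=1$ unless $j$ belongs to a dummy item.

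\begin{defn}[Budgeted OR search, \orb]
Given an integer $b\le n$, a policy may select at most $b$ items. The objective is to maximize the expected number of positive items selected.
\end{defn}

In both problems, $\OPT$ is the value of an optimal adaptive policy $\sigma$, which we may take to be deterministic. All approximation ratios are written as numbers that are at least $1$.

\paragraph{Remark:} In the four-item instance of~\cite{HN24}, two items each have two variables and share one of them. If each variable is inactive with probability $p$, then a positive outcome of one item raises the success probability of the other from $1-p^2$ to $(1-2p^2+p^3)/(1-p^2)$. So adaptive submodularity fails at $Q=2$. The greedy policy, which selects the item most likely to be positive, has ratio $\Omega(Q)$ even for $\rho=1$. To see this, take a large supply of variables with $(p_j,d_j)=(2/Q,1)$ and a large supply with $(p_j,d_j)=(1/Q,Q)$. Greedy pays about $Q^2/2$, whereas $\OPT=O(Q)$.

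\subsection{Adaptive Pricing Policy}
At any point of a policy, a variable is \emph{untouched} if it lies in no selected item, and \emph{dead} if it lies in a selected negative item. It is \emph{open} if it is touched, is not dead, and lies in some unselected item. Algorithm~\ref{alg:price} follows up on open variables as long as there are any. Otherwise, it uses prices to choose where to look next.

\begin{algorithm}[h]
\caption{Adaptive Pricing Policy.\label{alg:price}}
\begin{algorithmic}[1]
\State $z_j\gets0$ for each variable $j$
\While{fewer than $Q$ positives are observed and some variable is open or untouched}
\If{some variable $j$ is open}
\State select any unselected item containing $j$ \Comment{follow-up}
\Else
\State $R\gets Q-(\text{number of positives observed})$
\State raise each untouched $z_j$ at rate $p_j\min\{R,d_j\}$, until some untouched $j^*$ has $z_{j^*}=c_{j^*}$
\State select any item containing $j^*$ \Comment{seed}
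\EndIf
\EndWhile
\end{algorithmic}
\end{algorithm}

\subsection{Prior Results}
For independent items and a submodular utility, the greedy policy has ratio $1+\ln Q$~\cite{HKP21}. Deshpande, Hellerstein and Kletenik~\cite{DHK16} adapted the dual greedy algorithm of Fujito~\cite{Fuj99} to independent items, and obtained a $3$-approximation for stochastic min-knapsack. The prices in Algorithm~\ref{alg:price}, and the outline of their analysis, come from that work.

For adaptive-submodular utilities~\cite{GK11}, greedy has ratio at most $4(1+\ln Q)$~\cite{ACN}. This gives a $4$-approximation for the instances of~\cite{HN24}, which have $Q=1$. On some of them, greedy loses a factor of $1.3$~\cite{HN24}.

Finding positive items under an arbitrary joint distribution is known as active search~\cite{GKXSM12}. Its covering version has no $o(n^{0.16})$-approximation that makes polynomially many oracle calls~\cite{JGM19}.

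The closest work is by Ghuge, Moondra and Singh~\cite{GMS26}, who study \orc{} under the name \emph{hypergraph probing}. They obtain ratio $O(\log Q)$ for graphs ($\rho=2$) and $O(\rho^2\log Q)$ in general. The idea of restoring independence by recursively probing around positive items is theirs, and our follow-up step is a version of it. We know of no earlier lower bound that is polynomial in $\rho$.

\subsection{Our Results}
Our first result removes all dependence on $Q$. In particular, it gives the first constant ratio for graphs.

\begin{theorem}\label{thm:cover}
Algorithm~\ref{alg:price} is a deterministic polynomial-time $3\rho$-approximation for \orc.
\end{theorem}

\begin{theorem}\label{thm:budget}
There is a randomized polynomial-time $O(\sqrt\rho)$-approximation for \orb.
\end{theorem}

Both exponents are optimal under the standard assumption on learning parity with noise~\cite{BFKL93}.

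\begin{defn}[LPN assumption]
There is a rational constant $\tau\in(0,\frac12)$ such that the following holds for every polynomial $m=m(k)$. Let $A\in\F_2^{m\times k}$, $s\in\F_2^k$ and $u\in\F_2^m$ be uniform, and let $\eta\in\F_2^m$ have i.i.d.\ Bernoulli$(\tau)$ entries, all independently. Then every randomized polynomial-time algorithm distinguishes $(A,As+\eta)$ from $(A,u)$ with advantage $k^{-\omega(1)}$.
\end{defn}

\begin{theorem}\label{thm:hard}
Assume LPN and fix $\epsilon>0$. No randomized polynomial-time policy has ratio $O(\rho^{1-\epsilon})$ or $O(n^{1-\epsilon})$ for \orc, or ratio $O(\rho^{1/2-\epsilon})$ for \orb. This holds without dummy items.
\end{theorem}

With unit costs, selecting every item is an $n$-approximation for \orc. So, for unbounded rank, the priors of~\cite{HN24} go from constant-factor approximable at $Q=1$ to almost as hard as possible for general $Q$.

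The framework of~\cite{HN24,ACN} takes access to the posterior distribution for granted. Our algorithms do not need it, and our construction shows that it cannot be provided for these priors. Classical hardness results for inference, such as~\cite{DL93}, allow the observations to be chosen adversarially. In the next statement they are drawn from the model itself.

\begin{corollary}\label{cor:sample}
Assume LPN. There is an efficiently samplable family of instances with the following property. For any polynomial-time algorithm that receives the instance and the outcomes of all items, the expected total variation distance between its output and the posterior of $(X_j)_j$ is $1-o(1)$.
\end{corollary}

The hard instances have rank polynomial in $n$. Theorem~\ref{thm:hard} says nothing about policies that have a posterior oracle or run in time exponential in $\rho$. We leave those cases open.

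\section{Analysis of the Pricing Policy}
This section proves Theorem~\ref{thm:cover}. We will repeatedly use the following fact.

\begin{lemma}\label{lem:touch}
Fix a deterministic policy and a variable $j$. The execution of the policy, up to and including the decision to select its first item containing $j$, does not depend on $X_j$. In particular, whether $j$ is ever touched does not depend on $X_j$.
\end{lemma}
\begin{proof}
All outcomes observed before that decision are functions of the other variables.
\end{proof}

The algorithm is feasible: if it stops with fewer than $Q$ positives, then each unselected item has only dead variables, and so is negative. Let $C^*$ be the random cost of $\sigma$, and let $O$ be the set of variables that $\sigma$ touches. Then
\begin{equation}\label{eq:touch}
\sum_{j\in O}c_j\le\rho\, C^*.
\end{equation}

\paragraph{Cost of follow-ups.} Let $P$ be the minimum of $Q$ and the number of positive items. The algorithm selects $P$ positive items, and $C^*\ge P$. The variable of a dummy item is never open, so each follow-up has unit cost. At most $P$ follow-ups are positive. A negative follow-up turns an open variable into a dead one. That variable is inactive and lies in a selected positive item. Each positive item has at most $\rho-1$ inactive variables, and a variable dies only once. So at most $(\rho-1)P$ follow-ups are negative. The expected cost of all follow-ups is therefore at most $\rho\,\E[P]\le\rho\cdot\OPT$.

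\paragraph{Cost of seeds.} A \emph{round} consists of one seed and the follow-ups after it. For round $r$, let $R_r$ be the value of $R$, let $y_r\ge0$ be the length of time for which prices are raised, and let $j_r$ be the chosen variable $j^*$. Let $U_r$ be the set of variables that are untouched at the start of round $r$. Define
\[
G_r=\sum_{r'\ge r}X_{j_{r'}}\min\{R_r,d_{j_{r'}}\},\qquad
O_r=\sum_{j\in O\cap U_r}X_j\min\{R_r,d_j\}.
\]

\begin{lemma}\label{lem:round}
For every realization and every round $r$, we have $G_r\le2\,O_r$.
\end{lemma}
\begin{proof}
Suppose first that fewer than $Q$ items are positive. Then $\sigma$ selects all of them, so $O$ contains every active variable. The variables $j_{r'}$ with $r'\ge r$ are distinct members of $U_r$, and hence $G_r\le O_r$.

Now suppose that $\sigma$ selects $Q$ positive items. We show that $G_r\le2R_r$ and $O_r\ge R_r$.

Consider a round $r'\ge r$, other than the last, for which $j_{r'}$ is active. None of the items containing $j_{r'}$ was selected before this round. When the round ends, $j_{r'}$ is touched but is neither dead nor open. So all $d_{j_{r'}}$ of its items were selected during the round, and all were positive. Fewer than $R_r$ positives are found between the start of round $r$ and the start of the last round. Hence these rounds contribute at most $R_r$ to $G_r$. The last round also contributes at most $R_r$.

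At the start of round $r$, the algorithm has $Q-R_r$ positives. So at least $R_r$ of the positive items of $\sigma$ have not been selected by the algorithm. Each of them contains an active variable $j\in O$. This variable is not dead and lies in an unselected item. As no variable is open at this time, $j\in U_r$. Thus $\sum_{j\in O\cap U_r}X_jd_j\ge R_r$. Truncating each term at $R_r$ preserves this inequality, so $O_r\ge R_r$.
\end{proof}

Let $Z_j=\sum_{r:\,j\in U_r}y_r\min\{R_r,d_j\}$. The final price of $j$ is $p_jZ_j$. It is at most $c_j$, with equality if $j$ is in the set $S=\{j_1,j_2,\dots\}$ of chosen variables. By Lemma~\ref{lem:touch}, the quantities $Z_j$, $\one[j\in S]$ and $\one[j\in O]$ are all functions of the variables other than $j$. This lets us exchange $p_j$ and $X_j$ in the expectations below:
\begin{align*}
\E\Big[\sum_{j\in S}c_j\Big]
&=\E\Big[\sum_{j\in S}p_jZ_j\Big]=\E\Big[\sum_{j\in S}X_jZ_j\Big]=\E\Big[\sum_ry_rG_r\Big]\\
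&\le2\,\E\Big[\sum_ry_rO_r\Big]=2\,\E\Big[\sum_{j\in O}X_jZ_j\Big]=2\,\E\Big[\sum_{j\in O}p_jZ_j\Big]\le2\,\E\Big[\sum_{j\in O}c_j\Big].
\end{align*}
The first inequality is Lemma~\ref{lem:round}. By~\eqref{eq:touch}, the expected cost of seeds is at most $2\rho\cdot\OPT$. Adding the cost of follow-ups gives Theorem~\ref{thm:cover}.

\section{Algorithm for the Budgeted Problem}
This section proves Theorem~\ref{thm:budget}. We run one of two policies, chosen by a fair coin. If many items are likely to be positive, we just select them. If not, positive items are rare, and we can afford to follow up on a $1/\sqrt\rho$ fraction of their variables.

\paragraph{The first policy.} Let $q_e=\Pr[\Phi_e=1]$. Let $H$ consist of the $b$ items with the largest $q_e$, and let $\nu=\sum_{e\in H}q_e$. The first policy selects $H$ and has value $\nu$.

Clearly $\OPT\le b$. Also $\OPT\le b\nu$, because $\sigma$ follows a fixed list of at most $b$ items until its first positive, and so finds any positive with probability at most $\nu$. Hence the first policy has ratio $O(\sqrt\rho)$ if $b<6\sqrt\rho$ or $\nu\ge b/(2\sqrt\rho)$. From now on, assume that neither holds. Then
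\begin{equation}\label{eq:light}
\nu+1\le b/\sqrt\rho\qquad\text{and}\qquad q_e\le\nu/b<1/2\ \text{ for all }e\notin H.
\end{equation}

\paragraph{A bound on the optimum.} Let $a=\lfloor b/6\rfloor\ge b/12$. Let $d'_j$ be the number of items outside $H$ that contain $j$, and fix a set $L_j$ of $w_j=\min\{a,d'_j\}$ of them. For $S\subseteq E$, let $W(S)$ be the sum of $p_jw_j$ over the variables that lie in some item of $S$. This is a weighted coverage function. Using the greedy algorithm for maximum coverage~\cite{NWF78}, we find a set $S$ of $a$ items whose value $W:=W(S)$ is at least half the best possible.

Policy $\sigma$ finds at most $\nu$ positives in $H$ in expectation. Outside $H$ it finds at most $\sum_{j\in O}X_j\min\{b,d_j'\}\le12\sum_{j\in O}X_jw_j$, where $O$ is again the set of variables it touches. By Lemma~\ref{lem:touch}, we may replace $X_j$ by $p_j$ in expectation. Any $b$ items can be split into $12$ sets of at most $a$ items, so
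\begin{equation}\label{eq:budget-opt}
\OPT\le\nu+12\max_{|S'|\le b}W(S')\le\nu+288\,W.
\end{equation}
In particular, we may assume $W>0$.

\paragraph{The second policy.} Order the items of $S$ arbitrarily. Assign each variable in these items to the first one that contains it, and order the variables consistently with their assigned items. Put each of these variables into a set $K$ independently with probability
\[
\gamma=\min\Big\{\frac1{48\sqrt\rho},\ \frac a{4W}\Big\}.
\]
The policy selects all of $S$ and then goes through $K$ in order. If the assigned item of $j\in K$ is positive, it selects the unselected items of $L_j$ until one is negative or none is left. It stops if the budget runs out.

Define
\[
B_j=\sum_{j'\in K,\ j'\text{ before }j}\big(\one[\text{the assigned item of $j'$ is positive}]+X_{j'}w_{j'}\big).
\]
Call a pair $(j,e)$ with $e\in L_j$ \emph{good} if $j\in K$, $j$ is the only active variable of $e$, and $B_j\le a$.

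We claim that the policy finds at least as many positives as there are good pairs. Distinct good pairs have distinct items. If $j$ is the last variable that is in a good pair, then there are at most $B_j+w_j\le2a$ good pairs. If the policy finishes processing $j$, it has selected the item of every good pair. Otherwise it has made $b\ge6a$ selections. At most $a$ of them are in $S$, and at most $B_j\le a$ of the others are negative. So it has found at least $4a$ positives, which proves the claim.

Fix a variable $j$ in the items of $S$, and an item $e\in L_j$. By~\eqref{eq:light}, with probability at least $\gamma p_j/2$ we have $j\in K$ and $j$ is the only active variable of $e$. Condition on this event. The items of $S$ that precede the assigned item of $j$ do not contain $j$, so the conditioning does not increase their probabilities of being positive. These probabilities sum to at most $\nu$. Each item has at most $\rho$ assigned variables. So the conditional expectation of $B_j$ is at most
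\[
\gamma\rho(\nu+1)+\gamma W\le b/48+a/4\le a/2.
\]
By Markov's inequality, $(j,e)$ is good with probability at least $\gamma p_j/4$. The second policy therefore has value at least
\[
\frac{\gamma W}4=\Omega\big(\min\{W/\sqrt\rho,\ b\}\big).
\]
Together with~\eqref{eq:budget-opt} and $\OPT\le b$, this shows that one of the two policies has value $\Omega(\OPT/\sqrt\rho)$. Theorem~\ref{thm:budget} follows.

\section{Hard Instances}
This section proves Theorem~\ref{thm:hard} and Corollary~\ref{cor:sample}. We build a small set of \emph{clue} items whose outcomes point to one active variable among very many. Reading the clues requires solving LPN. The obstacle is that ORs are poor at hiding information, since a negative item reveals all of its variables. We overcome it by making ORs act as an anonymous channel, and then computing parities over that channel.

Secure summation from anonymous messages is due to Ishai, Kushilevitz, Ostrovsky and Sahai~\cite{IKOS06}. Hiding a count with Poisson noise and cancelling pairs of messages is a known device in shuffle-model privacy~\cite{GKMP20}. The encoding $y$ below is a variant of the LPN commitment of~\cite{JKPT12}.

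Fix an integer $t\ge126$ and let $k\to\infty$. Hidden constants may depend on $t$ and $\tau$, and we have not tried to optimize the exponents. Probabilities are written exactly. Rounding them to polynomially many bits changes all distributions by at most $2^{-k}$, which does not affect any estimate.

\paragraph{Simulating parities by ORs.} A \emph{block} $u$ holds a Poisson number $N_u$ of \emph{tokens}, with mean $\lambda_u$, independently of other blocks. Its \emph{parity} $N_u\bmod 2$ equals $1$ with probability $(1-e^{-2\lambda_u})/2$. An \emph{equation} $F$ is a set of blocks. Its \emph{value} is the parity of $N_F=\sum_{u\in F}N_u$. Suppose that there are $O(k^9)$ equations, that each block lies in between one and three of them, and that $\sum_u\lambda_u=O(k^{10})$.

For each equation $F$, create $k^{61}$ \emph{tag items} and one extra block. The extra block holds $D_F$ tokens, where $D_F$ is Poisson with mean $\Lambda=k^{26}$. Tokens pick tag items uniformly and independently:
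\begin{itemize}
\item a token of block $u$ picks one tag item of each equation that contains $u$;
\item a token of the extra block of $F$ picks two tag items of $F$.
\end{itemize}
A tag item is positive if some token picks it.

This fits our model. Create one variable for each block (including the extra ones) and each tuple of picks that a token of this block can make. The variable lies in the items of its tuple, and is active if some token of the block makes exactly these picks. By Poisson splitting, the variables are independent.

Given the token counts, the positive tag items of $F$ result from $N_F+2D_F$ independent uniform picks, independently for different $F$. Define the \emph{simulated} outcomes in the same way, but with $(N_F\bmod2)+2D_F$ picks. They can be sampled efficiently from the values of the equations alone.

\begin{lemma}\label{lem:parity}
\begin{enumerate}
\item[(a)] For each $F$, with probability $1-O(k^{-9})$, the number of positive tag items of $F$ has the same parity as $N_F$.
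\item[(b)] Let $\mathcal E$ be an event determined by the counts $(N_u)_u$, the tag outcomes and independent randomness. Then $\Pr_{\rm real}[\mathcal E]\le2\Pr_{\rm simulated}[\mathcal E]+e^{-\Omega(k)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), two picks in $F$ coincide with probability at most $\E[(N_F+2D_F)^2]/k^{61}=O(k^{-9})$.

For (b), note that $\sum_FN_F\le3\sum_uN_u\le k^{11}$ except with probability $e^{-\Omega(k)}$. Condition on counts $(N_u)_u$ that satisfy this bound, and let $h_F=\lfloor N_F/2\rfloor$. In both experiments the number of picks in $F$ is $(N_F\bmod2)+2J_F$. Here $J_F=D_F+h_F$ in the real experiment and $J_F=D_F$ in the simulated one. For any integer $0\le x\le\Lambda+2k^{14}$,
\[
\frac{\Pr[D_F+h_F=x]}{\Pr[D_F=x]}=\frac{x(x-1)\cdots(x-h_F+1)}{\Lambda^{h_F}}\le(1+2k^{-12})^{h_F}.
\]
The product of these bounds over all $F$ is at most $e^{2/k}\le2$. In the real experiment, $J_F>\Lambda+2k^{14}$ requires $D_F>\Lambda+k\sqrt\Lambda$, which has probability $e^{-\Omega(k^2)}$. A union bound over $F$ finishes the proof.
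\end{proof}

\paragraph{The clues.} The construction consists of $k$ independent \emph{copies} of the following.
\begin{enumerate}
\item \emph{Targets.} For each $x\in[k]^t$ there is a variable $Y_x$, called a target, which is active with probability $k^{-t}$.

\item \emph{Masks.} For each $(h,a)\in[t]\times[k]$ there are $k^2$ \emph{mask blocks}, each of mean $(\ln2)/k^2$. Mask $(h,a)$ is \emph{on} if one of these blocks has a token, which happens with probability $1/2$. The \emph{masked item} $T_{h,a}$ contains all variables of these blocks and all targets $Y_x$ with $x_h=a$. Let $L=tk^3$, and let $\mu\in\F_2^L$ list the parities of the mask blocks.

\item \emph{Encoding.} Let $m=k^2L$. There are $k$ \emph{secret blocks} of mean $k$, with parities $s\in\F_2^k$. There are $m$ \emph{noise blocks} of mean $\frac12\ln\frac1{1-2\tau}$, whose parities $\eta\in\F_2^m$ are i.i.d.\ Bernoulli$(\tau)$. Draw $A\in\F_2^{m\times k}$ uniformly; it becomes part of the instance. Let $G\in\F_2^{m\times L}$ be the matrix that repeats each coordinate $k^2$ times. Put $M=[A\,|\,G]$, $v=(s,\mu)$ and
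\[
y=Mv+\eta=As+\eta+G\mu.
\]

\item \emph{Equations.} For each $i\in[m]$ and $c\in[k+L]$ there is a \emph{pad block} of mean $k$, with parity $z_{i,c}$. Write $z_{0,c}=v_c$. The equations are the sets of blocks that appear in the sums
\[
\delta_{i,c}=z_{i-1,c}+z_{i,c}\quad(i\in[m],\ c\in[k+L]),\qquad
\beta_i=\eta_i+\sum_{c:\,M_{i,c}=1}z_{i,c}\quad(i\in[m]).
\]
\end{enumerate}
The pads serve to keep each block in at most three equations. As $z_{i,c}=v_c+\delta_{1,c}+\dots+\delta_{i,c}$, we have
\begin{equation}\label{eq:beta}
\beta_i=y_i+\sum_cM_{i,c}\,(\delta_{1,c}+\dots+\delta_{i,c}).
\end{equation}
So $(\delta,\beta)$ and $(\delta,y)$ can be computed from each other.

Each copy has $O(k^8)$ blocks, of mean at most $k$, and $O(k^8)$ equations. Hence Lemma~\ref{lem:parity} applies to all the copies together, for any fixed choice of the matrices. The \emph{clue items} are the tag items and the masked items. For large $k$, there are at most $k^{71}$ of them. An equation has $O(k^3)$ blocks, so a tag item contains $O(k^3\cdot k^{122})$ variables. A mask block lies in just one equation, so a masked item contains $k^{t-1}+k^{63}$ variables. The rank is therefore at most $k^t$, and the construction takes time polynomial in $k$.

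In what follows, probabilities and expectations include the choice of the matrices $A$.

\paragraph{Reading the clues in unbounded time.}
\begin{lemma}\label{lem:decode}
There is a rule that names one target of a copy, given the matrix and the clue outcomes of that copy, such that the named target is active with probability at least $2^{-t}/4$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:parity}(a), with probability $1-O(1/k)$ we read the values of all equations of the copy correctly. We then obtain $y$ from~\eqref{eq:beta}.

Let $\tau'=(\tau+\frac12)/2$. For $\ell\in[L]$, use the subscript $(\ell)$ for the $k^2$ rows in which $G$ repeats $\mu_\ell$. Search for $s'\in\F_2^k$ and $\mu'\in\F_2$ such that
\[
y_{(\ell)}+A_{(\ell)}s'+\mu'\one=\eta_{(\ell)}+A_{(\ell)}(s+s')+(\mu_\ell+\mu')\one
\]
has Hamming weight at most $\tau'k^2$. Except with probability $e^{-\Omega(k^2)}$, the pair $(s,\mu_\ell)$ qualifies, in which case $(s,\mu_\ell+1)$ does not. For $s'\ne s$, the displayed vector is uniform, so the pair qualifies with probability $e^{-\Omega(k^2)}$. By a union bound over $\ell$, $s'$ and $\mu'$, we recover $\mu$ with probability $1-o(1)$.

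With probability $1-O(L/k^4)=1-o(1)$, no mask block has two tokens. In this case $\mu$ tells us exactly which masks are on.

With probability at least $1/e$, exactly one target $Y_x$ is active. Independently, its masks $(h,x_h)$, $h\in[t]$, are all off with probability $2^{-t}$. When both events occur, the positive masked items whose masks are off are exactly $T_{1,x_1},\dots,T_{t,x_t}$, and we name $Y_x$. If any step of the rule fails, we name an arbitrary target. The success probability is at least $2^{-t}/e-o(1)$.
\end{proof}

\paragraph{Reading the clues in polynomial time.}
\begin{lemma}\label{lem:hide}
Assume LPN. Suppose a randomized polynomial-time algorithm receives the instance and all clue outcomes, and lists at most $g$ targets. Then its list contains an active target with probability at most $2^{t+2}g/k^t+k^{-\omega(1)}$.
\end{lemma}
\begin{proof}
We modify the experiment in three steps.
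\begin{enumerate}
\item Replace the tag outcomes by simulated ones. By Lemma~\ref{lem:parity}(b), the original success probability is at most twice the new one, plus $e^{-\Omega(k)}$. Now the secret, noise and pad blocks matter only through their parities.

\item Make the parities of the secret and pad blocks exactly uniform. Each had bias at most $e^{-2k}$, so the change is $e^{-\Omega(k)}$. In each copy, $\delta$ is now uniform and independent of $A$, $s$, $\eta$, the mask blocks and the targets. So the whole experiment can be run in polynomial time from the pairs $(A,As+\eta)$. Namely, sample the targets, the mask counts and $\delta$; compute $y$, and then $\beta$ by~\eqref{eq:beta}; generate the clue outcomes; run the algorithm and check its list.

\item Replace $As+\eta$ by a uniform vector in each copy. By LPN and a hybrid argument over the $k$ copies, the success probability changes by $k^{-\omega(1)}$.
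\end{enumerate}
In the final experiment, $y$ is uniform and independent of the targets and masks. So the algorithm sees only the outcomes of the masked items, together with independent randomness.

Fix a target $Y_x$, and condition on these outcomes and on all other targets. If some $T_{h,x_h}$ is negative, then $Y_x=0$. Otherwise, the $t$ items containing $Y_x$ are all positive. This has likelihood $1$ if $Y_x=1$, and at least $2^{-t}$ if $Y_x=0$. The masks are independent, so the remaining items contribute the same factor to both likelihoods. Thus $Y_x$ is active with conditional probability at most $2^tk^{-t}/(1-k^{-t})\le2^{t+1}k^{-t}$. The list therefore contains an active target with probability at most $2^{t+1}g/k^t$, and the lemma follows.
\end{proof}

\paragraph{Reward items.} We complete the instance by giving each target many \emph{reward items}, which contain only that target.\footnote{To make their sets distinct, add to each a private variable that is active with probability $2^{-k}$.} We need two facts.
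\begin{enumerate}
\item[(F1)] A policy can select all clues, apply Lemma~\ref{lem:decode} to each copy, and select one reward item of each named target. This takes at most $k^{71}+k$ selections. As the copies are independent, it identifies an active target with probability $1-e^{-\Omega(k)}$.

\item[(F2)] A polynomial-time policy finds a positive reward item within its first $g$ selections with probability at most $2^{t+2}g/k^t+k^{-\omega(1)}$. Indeed, run it for $g$ selections, within its time bound, answering clues truthfully and declaring every reward item negative. List the targets of the reward items it selects. This run agrees with the real one up to the first positive reward item, so Lemma~\ref{lem:hide} applies.
\end{enumerate}
To prove Theorem~\ref{thm:hard}, assume $\epsilon<1$ and take an even $t>146/\epsilon$.

\paragraph{The covering problem.} Let $Q=k^{72}$, and give each of the $k^{t+1}$ targets $Q$ reward items. Then $\rho\le k^t$ and $n\le k^{t+74}$. Consider the policy that follows (F1) and then selects the reward items of an active target; if it has not identified one, it selects all items. This shows that
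\[
\E[\OPT]\le k^{71}+k+Q+n\,e^{-\Omega(k)}\le2Q.
\]
Now take any polynomial-time policy, and let $g=\lfloor k^t/2^{t+4}\rfloor$. Except with probability $e^{-k}$, some target is active, and then the policy must find $Q$ positives. There are fewer than $Q$ clues, so it must find a positive reward item. By (F2), it does so within $g$ selections with probability at most $\frac14+o(1)$. Its expected cost is thus at least $g/2$. So, for some choice of the matrices, its ratio is $\Omega(k^{t-72})$. As $t-72>(1-\epsilon)(t+74)$, this ratio is neither $O(n^{1-\epsilon})$ nor $O(\rho^{1-\epsilon})$.

\paragraph{The budgeted problem.} Let $b=k^{t/2}\ge k^{72}$, and give each target $b$ reward items. By (F1),
\[
\E[\OPT]\ge(1-o(1))(b-k^{71}-k)\ge b/2.
\]
By (F2), a polynomial-time policy has expected value at most
\[
k^{71}+b\,\big(2^{t+2}b/k^t+k^{-\omega(1)}\big)=O(k^{71}).
\]
So, for some choice of the matrices, its ratio is $\Omega(k^{t/2-71})$. As $\epsilon t>71$, this is not $O(\rho^{1/2-\epsilon})$, and Theorem~\ref{thm:hard} is proved.

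\paragraph{Posterior sampling.} For Corollary~\ref{cor:sample}, take $t=126$ and use the clue items alone. Let $X$ be the true assignment of the variables, and let $X'$ be a sample from the posterior, independent of $X$ given the outcomes. In one copy, let $\pi$ be the posterior probability that the target named by Lemma~\ref{lem:decode} is active. This target is active in both $X$ and $X'$ with probability $\E[\pi^2]\ge(2^{-t}/4)^2$. The copies are independent, so $X$ and $X'$ share an active target with probability $1-o(1)$. Moreover, $X'$ has the prior as its marginal distribution, so it has at most $2k$ active targets with probability $1-o(1)$.

Suppose that the output of a polynomial-time algorithm has expected total variation distance $1-\alpha$ from the posterior. Then, given the outcomes and independently of $X$, it can be coupled with $X'$ so that the two agree with overall probability $\alpha$. List the first $2k$ targets that are active in the output. This list contains a target active in $X$ with probability at least $\alpha-o(1)$. Lemma~\ref{lem:hide} now gives $\alpha=o(1)$.

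\end{document}
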